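# The Sharp Recovery Threshold of Multi-task Gaussian Mixture Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider several data sets, each drawn from its own mixture of isotropic Gaussians, and ask how well they can be clustered together. The number of clusters is fixed, while the centers, the dimension and the relative sizes of the data sets are arbitrary. We determine when all data sets can be clustered consistently, the optimal error exponent of each with its constant, and the sharp threshold for exact recovery. All three are governed by one Rayleigh quotient. The lower bound holds for every configuration of centers known up to a rotation. It is attained in polynomial time, without labels and without knowing how the data sets are related. For a single data set, the result extends the thresholds of Ndaoud and of Chen and Yang to arbitrary configurations of centers.

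## I. Introduction

A data set to be clustered rarely comes alone. Related samples have often been collected elsewhere, with or without annotations. This matters most in large dimension, where the main obstacle to clustering is estimating the directions that separate the clusters. Other data sets may supply these directions, but they may need clustering themselves, and their relevance is not known in advance.

This article measures exactly what they bring in the isotropic Gaussian mixture model. To each data set, or *task*, $t$ we attach an explicit effective squared separation $q_t$, which depends on the centers and sizes of all clusters of all tasks. We show that:

- All tasks can be clustered consistently if and only if $\min_t q_t\to\infty$.
- The optimal error rate of task $t$ is then $\exp(-(1+o(1))q_t/8)$, and exact recovery of its $N_t$ samples has a sharp threshold at $q_t=8\log N_t$.
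- A polynomial-time algorithm reaches these limits without being told how the tasks are related, and unrelated tasks do not degrade its guarantee.

The single-task problem has been studied in depth. When the dimension is moderate, the optimal exponent is one eighth of the smallest squared distance between centers [1], [2]. Giraud and Verzelen [3] obtained exponential bounds in any dimension, up to constants. Sharp thresholds in any dimension are due to Ndaoud [4] for two symmetric clusters, and to Chen and Yang [5] for clusters of equal size in the least favorable position.

For several tasks, Tian et al. [6] give rates under closeness assumptions on the parameters. The closest work is that of Chakraborty and Nandy [7], who study minimax thresholds for consistent clustering of a high-dimensional target with the help of sources. Nguyen and Couillet [8] use the non-rigorous cavity method to compute the Bayes risk of symmetric binary tasks with bounded means and proportional sample sizes. For such tasks, $q_t/4$ coincides with their supervised overlap. To our knowledge, the exact exponent and the exact recovery threshold were open for several tasks, and also for one task with general centers in large dimension.

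Our analysis uses the label optimization technique of [9], [10], [11], in which label values are free variables chosen to maximize a Rayleigh quotient. Léger and Couillet [11] extend it to uncertain labels. Here the labels are those of a preliminary clustering. We also use spectral projection [12], the split-then-refine strategy of community detection [13], and Gaussian cloning [14].

Section II sets up the model and Section III states the results and the algorithm. Section IV deals with negative transfer, Section V with limitations, and Section VI with examples. The proofs are in the appendices.

We write $P_E$ for the orthogonal projector onto a subspace $E$, and $A\preceq B$ if $B-A$ is positive semidefinite. Tasks are indexed by $s,t$, clusters by $a,b,c$, and samples by $i$. The symbols $o_P$ and $O_P$ have their usual meaning, and "with high probability" means with probability tending to one.

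## II. Model and assumptions

There are $K$ clusters in total, divided among the tasks. Task $t$ has a known number $K_t$ of clusters and $N_t$ samples. Cluster $a$ has center $\mu_a\in\mathbb R^p$ and $n_a\ge1$ samples.

**Assumption 1 (Data distribution).** Sample $i$ is $x_i=\mu_{z_i}+\xi_i$, where the $\xi_i\sim\mathcal N(0,I_p)$ are independent. The task of each sample is observed. Its cluster $z_i$ and the centers are unknown.

A task with $K_t=1$ is a *labeled* class, and a task with $K_t\ge2$ is called *unlabeled*. Since different tasks may share centers, the model covers labeled, partially labeled and unlabeled data sets. A *pair* $(a,b)$ always means two distinct clusters of the same task.

**Assumption 2 (Growth rate).** We consider a sequence of problems in which $K$ and the $K_t$ are fixed. In each unlabeled task, $N_t\to\infty$ and every cluster has $n_a\ge\beta N_t$, for a constant $\beta>0$.

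Nothing is assumed about $p$, the centers, or the ratios $N_s/N_t$.

**Definition 3.** The error of an estimate $\hat z$ on task $t$ is
$$\ell_t=\min_\pi\frac1{N_t}\#\{i\text{ in task }t:\ \pi(\hat z_i)\ne z_i\},$$
where $\pi$ ranges over the bijections from the $K_t$ output labels to the clusters of the task. Clustering is *consistent* if $\ell_t\to0$ in probability, and *exact* if $\ell_t=0$ with high probability.

## III. Main results

The results are expressed through two quantities.

- The scatter matrix $\Sigma=\sum_c n_c\mu_c\mu_c^{\mathsf T}$, summed over the clusters of all tasks. We write $\Sigma_s$ for the contribution of task $s$.
- The effective squared separation of a pair. With $\Delta_{ab}=\mu_a-\mu_b$,
$$q_{ab}=\Delta_{ab}^{\mathsf T}\,\Sigma(\Sigma+pI)^{-1}\Delta_{ab}.\tag{1}$$

Let $q_t$ be the minimum of $q_{ab}$ over the pairs of task $t$, with $q_t=\infty$ for a labeled task.

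To interpret (1), give a real label $y_c$ to every sample of cluster $c$, and score new points along the direction $\sum_iy_{z_i}x_i$. The best signal-to-noise ratio between $a$ and $b$ is
$$q_{ab}=\max_{y\ne0}\frac{\langle\sum_cn_cy_c\mu_c,\Delta_{ab}\rangle^2}{\|\sum_cn_cy_c\mu_c\|^2+p\sum_cn_cy_c^2}.\tag{2}$$
The usual difference of sample means corresponds to $y_a=1/n_a$, $y_b=-1/n_b$ and zero elsewhere. It only yields
$$\rho_{ab}=\frac{\|\Delta_{ab}\|^4}{\|\Delta_{ab}\|^2+p\nu_{ab}},\qquad \nu_{ab}=\frac1{n_a}+\frac1{n_b},\tag{3}$$
which is the quantity behind the thresholds of [4], [5]. The ratio $q_{ab}/\rho_{ab}$ can be arbitrarily large.

Our first theorem states that no method improves on (2).

**Theorem 4.** *Under Assumptions 1 and 2, let $t$ be an unlabeled task with $\limsup q_t/(8\log N_t)<1$. Apply one uniformly random orthogonal matrix to all centers, and a uniformly random permutation to the samples of task $t$. Then, for every estimator, every $\varepsilon>0$ and every sequence $\omega\to\infty$, with high probability*
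$$\ell_t\ge\exp\left(-(1+\varepsilon)\frac{q_t}8-\omega\right).$$
*This holds even if the estimator knows the centers before rotation, the cluster sizes, and all labels of the other tasks.*

If an estimator is invariant under rotations and equivariant under permutations, the randomization does not change the law of its error. For such estimators, Theorem 4 holds at every individual configuration.

The second theorem attains the same exponent with none of this knowledge.

**Theorem 5.** *Under Assumptions 1 and 2, let $t$ be an unlabeled task such that*
$$q_s+\frac{N_t}{N_s}\,q_t\to\infty\quad\text{for every task }s.\tag{C}$$
*Then, for every $\varepsilon\in(0,1/4)$, Algorithm 1 satisfies with high probability*
$$\ell_t\le\exp\left(-(1-4\varepsilon)\frac{q_t}8\right).$$

For $s=t$, condition (C) says that $q_t\to\infty$, which is necessary by Theorem 4. It asks nothing more of a source that is labeled, that has $q_s\to\infty$, or that has $o(N_tq_t)$ samples. In particular, it always holds when $\min_sq_s\to\infty$, so the problem of clustering all tasks is settled.

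**Corollary 6.** *Under Assumptions 1 and 2, require success uniformly over rotations of the centers and permutations of the samples within tasks.*

1. *All tasks can be clustered consistently if and only if $\min_tq_t\to\infty$.*
2. *All tasks can be clustered exactly if $\liminf q_t/(8\log N_t)>1$ for every unlabeled $t$. This is impossible if $\limsup q_t/(8\log N_t)<1$ for some unlabeled $t$.*

*Both positive statements are achieved in polynomial time.*

The algorithm uses independent copies of the data [14]. Given weights $\alpha_0,\dots,\alpha_J$ summing to one, take an orthogonal matrix $R$ with first column $(\sqrt{\alpha_j})_j$ and independent vectors $g_{ik}\sim\mathcal N(0,I_p)$. Then
$$x_i^{(j)}=R_{j0}x_i+\sum_{k=1}^JR_{jk}g_{ik}=\sqrt{\alpha_j}\,\mu_{z_i}+\xi_i^{(j)},$$
where all $\xi_i^{(j)}$ are independent and standard Gaussian. We call $(x_i^{(j)})_i$ a *copy of weight* $\alpha_j$.

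**Algorithm 1** (input: the data, the $K_s$, a target $t$, and $\varepsilon$)

1. **Pad and split.** If $p$ is below the size of the smallest unlabeled task, append independent $\mathcal N(0,1)$ coordinates until they are equal. Form a main copy of weight $1-\varepsilon$ and $2K^2+2$ auxiliary copies of weight $\alpha=\varepsilon/(2K^2+2)$.
2. **Initialize.** For each unlabeled task $s$, let $X_s$ and $X_s'$ be its $p\times N_s$ data matrices in the first two auxiliary copies. Let $F_s$ hold the top $K_s$ right singular vectors of $X_s$. Let $E_0$ be the span of the columns of all $X'_sF_s$. Start with one cell per task.
3. **Propagate.** Repeat $K^2$ times, with two new auxiliary copies each time:
   - On the first copy, sum the samples in each cell of each task. Let $E$ be spanned by these sums and $E_0$.
   - Project the second copy onto $E$. In each task $s$, choose the $K_s$ projected samples that minimize the $k$-means cost when used as centers. Their Voronoi cells are the new cells.
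4. **Refine.** Assign the target samples independently and uniformly to $\lceil1/\varepsilon\rceil$ folds. For each fold, on the main copy:
   - Let $E$ be spanned by the sums of all cells of all tasks, computed without the fold. Fix an orthonormal basis of $E$.
   - Project the fold onto $E$ and compute, within the fold, the coordinatewise median of each target cell.
   - Give each sample of the fold the index of the nearest median.

The algorithm never computes the optimal labels in (2), and never estimates the alignment between tasks. The span of the cell sums contains the scoring direction of every choice of labels, so projecting onto it does at least as well as the best choice.

## IV. Negative transfer

Some tasks may be irrelevant, or may not follow the model at all. For a set $S$ of tasks, let $q_s(S)$ be defined as $q_s$, with $\Sigma$ replaced by $\sum_{s'\in S}\Sigma_{s'}$.

**Proposition 7.** *Under Assumptions 1 and 2, let $S$ contain the unlabeled task $t$, and suppose (C) holds within $S$ for the quantities $q_s(S)$. Replace the samples outside $S$ by arbitrary vectors independent of the samples in $S$. Then Algorithm 1, run on all tasks, satisfies $\ell_t\le\exp(-(1-4\varepsilon)q_t(S)/8)$ with high probability.*

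The algorithm is not given $S$, so it matches the best admissible set. Taking $S=\{t\}$ shows that it always retains the optimal exponent of the target alone.

Unknown shifts of the tasks are covered as well. Shifting a task leaves the $\Delta_{ab}$ unchanged, and $\Sigma_s$ is smallest in the semidefinite order when the task is centered. Since (1) is increasing in $\Sigma$ (Lemma 8), the worst case over shifts is (1) computed with centered tasks.

## V. Limitations

### A. Very large sources that cannot be clustered

If only the target matters, one regime is not resolved: a source with bounded $q_s$ and at least of order $N_tq_t$ samples. Theorem 4 and Proposition 7 still apply, but they need not match.

Condition (C) cannot simply be dropped. Take a target with centers $\pm\mu$ and a source with centers $\pm\sqrt\lambda\,\mu/\|\mu\|$, each with two equal clusters. If $N_s\lambda/p\to\infty$, then $q_t=(4-o(1))\|\mu\|^2$.

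Suppose also that $N_s\lambda^2\to0$ and that the source is randomly ordered. Given the centers, its $\chi^2$ divergence from pure noise is $\mathbb Ee^{\lambda\langle\zeta,\zeta'\rangle}-1$, where $\zeta,\zeta'$ are independent uniform balanced sign vectors. By Hoeffding's comparison of sampling with and without replacement [15], this is at most $e^{N_s\lambda^2}-1\to0$. The source is therefore useless, and Theorem 4 applies with $q_t(\{t\})$, which may stay bounded while $q_t\to\infty$.

### B. Noise and number of clusters

The splitting step requires isotropic Gaussian noise of known variance. The proofs also use that $K$ is fixed and that clusters within a task have comparable sizes. We make no claim outside this setting.

## VI. Examples

In each example, the clusters of a task have equal sizes.

### A. One task

For a centered regular simplex of edge $D$, (1) gives $q=D^4/(D^2+2Kp/N)$. Solving $q=8\log N$ yields
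$$D^2=4\log N\left(1+\sqrt{1+\frac{Kp}{N\log N}}\right),$$
which is the threshold of [5], and of [4] when $K=2$.

For $K$ centered collinear centers with spacing $D$, we obtain instead
$$q=\frac{D^4}{D^2+12p/(N(K^2-1))}.$$
When $p\gg N\log N$, the critical $D^2$ is smaller by a factor $\sqrt{K(K^2-1)/6}$, which equals $2$ for three clusters. The minimal distance between centers thus does not determine the threshold.

### B. One source and one target

Let task $s\in\{0,1\}$ have centers $\pm\sqrt{\lambda_s}\,v_s$ with $\|v_s\|=1$. Put $c=\langle v_0,v_1\rangle$ and $\gamma_s=N_s\lambda_s/p$. Two applications of the Sherman–Morrison formula give
$$q_0=4\lambda_0\,\frac{\gamma_0+c^2\gamma_1+(1-c^2)\gamma_0\gamma_1}{1+\gamma_0+\gamma_1+(1-c^2)\gamma_0\gamma_1}.$$
If $\gamma_0,\gamma_1\to0$ and (C) holds, the exact recovery threshold of the target is
$$\lambda_0(N_0\lambda_0+c^2N_1\lambda_1)=2p\log N_0.$$
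One source sample, labeled or not, is then worth $c^2\lambda_1/\lambda_0$ target samples.

### C. A relay

Take three such tasks, with $v_0\perp v_2$ and $v_1=(v_0+v_2)/\sqrt2$. Let $p=n^{12}$ and
$$(N_0,\lambda_0)=(n,n^5),\qquad(N_1,\lambda_1)=(n^7,n),\qquad(N_2,\lambda_2)=(n^{11},n).$$
Without task 1 we have $q_0\to0$, and without task 2 we have $q_1\to0$. With all three, every $q_s$ is at least $n$ and all tasks are recovered exactly. Task 2, although orthogonal to task 0, makes task 1 clusterable, which in turn does the same for task 0. This is why the algorithm propagates over several rounds.

## VII. Concluding remarks

Whenever all tasks can be clustered, an unlabeled source contributes as much to the error exponent as a labeled one, and not knowing how the tasks are related costs nothing in that exponent. The natural next question is the exact value of the sources of Section V-A, whose labels can only be partially recovered.

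## Appendix A: Preliminary lemmas

For $B\succeq0$, put $Q(B,\Delta)=\Delta^{\mathsf T}B(B+pI)^{-1}\Delta$. For any matrix $A$ with $p$ rows, the Cauchy–Schwarz inequality gives
$$Q(AA^{\mathsf T},\Delta)=\Delta^{\mathsf T}A(A^{\mathsf T}A+pI)^{-1}A^{\mathsf T}\Delta=\max_{y\neq 0}\frac{\langle Ay,\Delta\rangle^2}{\|Ay\|^2+p\|y\|^2}.\tag{4}$$
Taking the columns of $A$ to be $\sqrt{n_c}\,\mu_c$ proves (2).

**Lemma 8.** *Let $B,B'\succeq0$ satisfy $B\succeq\theta B'-\tau I$, with $\theta\in[0,1]$ and $\tau\ge0$. Then*
$$Q(B,\Delta)\ge\theta\,Q(B',\Delta)-\|\Delta\|^2\min(1,\tau/p).$$

*Proof.* Let $f(x)=x/(x+p)$. The map $B\mapsto f(B)=I-p(B+pI)^{-1}$ preserves the semidefinite order. Hence
$$\theta f(B')\preceq f(\theta B')\preceq f(B+\tau I)\preceq f(B)+f(\tau)I,$$
where the outer inequalities hold eigenvalue by eigenvalue. Finally, $f(\tau)\le\min(1,\tau/p)$. ∎

For a pair of task $s$, define its *energy* $\tau_{ab}=N_s\|\Delta_{ab}\|^2$. By (3), (4), Lemma 8 and $4\le N_s\nu_{ab}\le2/\beta$,
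$$\|\Delta_{ab}\|^2-p\nu_{ab}\le\rho_{ab}\le Q(\Sigma_s,\Delta_{ab})\le q_{ab}\le\|\Delta_{ab}\|^2,\tag{5}$$
$$\rho_{ab}\asymp\|\Delta_{ab}\|^2\min(1,\tau_{ab}/p).\tag{6}$$

**Lemma 9.** *Suppose $p\to\infty$. Let $A$ be a $p\times r$ matrix with $r\le K$, let $G$ be an independent standard Gaussian matrix, and let $E$ be the column span of $W=A+G$. For every pair, uniformly in $A$,*
$$\|P_E\Delta_{ab}\|^2=(1+o_P(1))\,Q(AA^{\mathsf T},\Delta_{ab})+o_P(1+\rho_{ab}).$$

*Proof.* Condition on $A$, and put $H=A^{\mathsf T}A+pI$ and $\Delta=\Delta_{ab}$. We have
$$\mathbb E\|H^{-1/2}A^{\mathsf T}G\|_F^2\le r^2,\qquad\mathbb E\|G^{\mathsf T}G-pI\|_F^2=pr(r+1).$$
Since $H\succeq pI$, it follows that $H^{-1/2}W^{\mathsf T}WH^{-1/2}=I+O_P(p^{-1/2})$. Therefore
$$\|P_E\Delta\|^2=(1+o_P(1))\,\|H^{-1/2}A^{\mathsf T}\Delta+H^{-1/2}G^{\mathsf T}\Delta\|^2.$$
The first vector has squared norm $Q(AA^{\mathsf T},\Delta)$. By (5), the second has mean squared norm at most
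$$r\|\Delta\|^2/p\le r(\rho_{ab}/p+\nu_{ab})=o(1+\rho_{ab}).$$
Expanding the square concludes. ∎

Consider a partition of task $s$ into cells, with a cluster of the task attached to each cell. Write $\tilde z_i$ for the cluster attached to the cell of sample $i$. This attachment is used only in the analysis.

- A pair $(a,b)$ is *separated* if only $o_P(N_s)$ samples have $\{z_i,\tilde z_i\}=\{a,b\}$.
- The partition is *$\tau$-accurate* if all but $o_P(N_s)$ samples satisfy $N_s\|\mu_{z_i}-\mu_{\tilde z_i}\|^2\le\tau$.

The single cell of a labeled task is $0$-accurate.

**Lemma 10.** *Let $A_s$ have one column $|C|^{-1/2}\sum_{i\in C}\mu_{z_i}$ for each nonempty cell $C$ of a $\tau$-accurate partition of task $s$. Then $A_sA_s^{\mathsf T}\succeq(1-o_P(1))\Sigma_s-\tau I$.*

*Proof.* For a unit vector $v$, put $h_i=\langle\mu_{z_i},v\rangle$ and $\tilde h_i=\langle\mu_{\tilde z_i},v\rangle$. Then $\|h\|^2=v^{\mathsf T}\Sigma_sv$, and $\|A_s^{\mathsf T}v\|$ is the norm of the projection of $h$ onto the vectors that are constant on cells. As $\tilde h$ is such a vector,
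$$\|A_s^{\mathsf T}v\|^2\ge\|h\|^2-\|h-\tilde h\|^2.$$
Let $\delta N_s$ be the number of exceptional samples, so that $\delta=o_P(1)$ does not depend on $v$. Taking the maximum over the clusters of the task,
$$\|h-\tilde h\|^2\le\tau+4\delta N_s\max_a\langle\mu_a,v\rangle^2\le\tau+\frac{4\delta}\beta\|h\|^2.\qquad∎$$

**Lemma 11.** *In each round of Step 3, clusters can be attached to the new cells so that every pair with $\|P_E\Delta_{ab}\|\to\infty$ in probability is separated.*

*Proof.* The space $E$ has dimension at most $2K$ and is independent of the copy being projected. In task $s$, the projected samples are thus $m_{z_i}+P_E\xi_i$, with $m_a=\sqrt\alpha P_E\mu_a$ and $\sum_i\|P_E\xi_i\|^2=O_P(N_s)$.

Using the least noisy projected sample of each cluster as a center costs at most $4\sum_i\|P_E\xi_i\|^2$. So, if $\hat m_i$ is the center assigned to $i$ by the algorithm, the triangle inequality gives $\sum_i\|\hat m_i-m_{z_i}\|^2=O_P(N_s)$.

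Attach to each cell the cluster whose $m_a$ is nearest to its center. Then $\|m_{\tilde z_i}-m_{z_i}\|\le2\|\hat m_i-m_{z_i}\|$. Hence at most $O_P(N_s)/\|P_E\Delta_{ab}\|^2$ samples have $\{z_i,\tilde z_i\}=\{a,b\}$. ∎

**Lemma 12.** *If $p\to\infty$ and $\rho_{ab}\to\infty$, then $\|P_{E_0}\Delta_{ab}\|\to\infty$ in probability.*

*Proof.* Let $s$ be the task of the pair, and drop the index $s$ from $N_s$, $X_s$ and $F_s$. Write $X=M+\Xi$, where $M$ has columns $\sqrt\alpha\mu_{z_i}$ and column span $V$, of dimension at most $K_s$.

We have $\|P_V\Xi\|^2=O_P(N)$, and $\|\Xi^{\mathsf T}\Xi-pI\|=O_P(N+\sqrt{Np})$ by [16, Theorem 4.6.1]. For a unit vector $h$, we also have $2|\langle Mh,\Xi h\rangle|\le\frac12\|Mh\|^2+2\|P_V\Xi\|^2$. Thus, for all unit $h$,
$$\left|\,\|Xh\|^2-p-\|Mh\|^2\right|\le\tfrac12\|Mh\|^2+\kappa,\qquad\kappa=O_P(N+\sqrt{Np}).$$
The kernel of $M$ has codimension at most $K_s$. By the Courant–Fischer theorem, every unit $h$ orthogonal to $F$ therefore has $\|Xh\|^2\le p+\kappa$, and so $\|Mh\|^2\le4\kappa$.

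Now take $h=\mathbf 1_a/n_a-\mathbf 1_b/n_b$, where $\mathbf 1_a$ is the indicator of cluster $a$. Then $Mh=\sqrt\alpha\Delta_{ab}$ and $\|h\|^2=\nu_{ab}$, so
$$\|MFF^{\mathsf T}h-\sqrt\alpha\Delta_{ab}\|^2\le4\kappa\nu_{ab}=O_P(1+\sqrt{p/N})=o_P(\|\Delta_{ab}\|^2).$$
The last step uses (6) and $\rho_{ab}\to\infty$. With $A=MF$ and $y=F^{\mathsf T}h$, (4) gives $Q(AA^{\mathsf T},\Delta_{ab})\ge(\alpha-o_P(1))\rho_{ab}$. Since $X'F$ equals $A$ plus an independent standard Gaussian matrix, Lemma 9 concludes. ∎

## Appendix B: Proof of Theorem 5 and Proposition 7

We show that Step 3 separates the pairs in decreasing order of energy, that the pairs it misses are harmless, and that Step 4 yields the sharp constant.

By (5), padding changes each $q_{ab}$ by at most $2/\beta$, which affects neither (C) nor the estimates below. We may thus assume $p\to\infty$. It suffices to find, in every subsequence, a further subsequence along which the claim holds. So we may also assume that each $q_{ab}$, $\rho_{ab}$ and $\tau_{ab}/p$ converges in $[0,\infty]$, and that the order of the energies is fixed.

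List the pairs of all tasks by decreasing energy, $\tau_{(1)}\ge\dots\ge\tau_{(J)}$, where $J<K^2$, and put $\tau_{(J+1)}=0$. Let $j_*$ be the rank of the first pair with bounded $q_{ab}$, or $J+1$ if there is none. Set $\tau_*=\tau_{(j_*)}$.

### A. Pairs with bounded separation are harmless

We claim that every target pair with bounded $\tau_{ab}/p$ satisfies
$$\|\Delta_{ab}\|^2\min(1,\tau_*/p)=o(q_{ab}).\tag{7}$$
This is clear if $j_*=J+1$. Otherwise, let $s$ be the task of pair $j_*$. Then $q_s$ is bounded, so (C) gives $N_s=o(N_tq_t)$. By (5) and (6), $(\tau_*/N_s)\min(1,\tau_*/p)=O(1)$, whence $\min(1,\tau_*/p)^2=O(N_s/p)$.

For the target pair, (5) and (6) give $N_t\|\Delta_{ab}\|^4/p=O(q_{ab})$. The square of the left side of (7) is therefore $O(q_{ab}N_s/N_t)=o(q_{ab}^2)$.

### B. Propagation

Suppose all partitions are $\tau$-accurate at the start of a round. Divide each cell sum by the square root of the cell size. The resulting vectors form a matrix $A+G$, where $G$ is standard Gaussian given the past and $AA^{\mathsf T}=\alpha\sum_sA_sA_s^{\mathsf T}$. Lemmas 10, 8 and 9 give
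$$\|P_E\Delta_{ab}\|^2\ge(\alpha-o_P(1))\,q_{ab}-O_P\!\left(\|\Delta_{ab}\|^2\min(1,\tau/p)\right)-o_P(1).\tag{8}$$

It follows that the round separates every pair with $q_{ab}\to\infty$ and $\tau_{ab}\ge\tau$. Indeed, if $\rho_{ab}\to\infty$, this is Lemmas 12 and 11. If $\rho_{ab}$ is bounded, the second term of (8) is $O_P(1)$ by (6), and Lemma 11 applies again.

The initial partitions are $\tau_{(1)}$-accurate. If the partitions are $\tau_{(j)}$-accurate with $j\le j_*$, the next round separates all pairs of rank at most $\min(j,j_*-1)$. The new partitions are then $\tau_{(\min(j+1,j_*))}$-accurate. By induction, all partitions are $\tau_*$-accurate from round $J$ onwards.

The last round thus starts from $\tau_*$-accurate partitions, and it separates every target pair. This follows from Lemmas 12 and 11 if $\rho_{ab}\to\infty$. Otherwise, (6) and $\|\Delta_{ab}\|^2\ge q_t\to\infty$ force $\tau_{ab}/p\to0$, and we use (7), (8) and Lemma 11.

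Consequently, $\tilde z_i=z_i$ for all but $o_P(N_t)$ target samples. Each cluster has at least $\beta N_t$ samples, so with high probability the attachment is a bijection between the $K_t$ target cells and the target clusters.

### C. Refinement

Fix a fold. Outside it, each target cluster keeps at least $(1-\varepsilon-o_P(1))n_a$ samples. Apply Lemma 10 to these samples with $\tau=0$, and to the other tasks with $\tau=\tau_*$. The mean $A$ of the normalized cell sums on the main copy then satisfies both
$$AA^{\mathsf T}\succeq\theta\Sigma_t\quad\text{and}\quad AA^{\mathsf T}\succeq\theta\Sigma-K\tau_*I,\qquad\theta=(1-\varepsilon)^2-o_P(1).$$

Consider a target pair. If $\tau_{ab}/p\to\infty$, then (5) gives $Q(\Sigma_t,\Delta_{ab})=(1-o(1))q_{ab}$, and we use the first inequality. Otherwise we use the second, together with (7). In both cases, Lemmas 8 and 9 give
$$\|P_E\Delta_{ab}\|^2\ge\left((1-\varepsilon)^2-o_P(1)\right)q_{ab}.$$
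Since $(1-\varepsilon)^3>1-3\varepsilon$, the projected target centers $m_a=\sqrt{1-\varepsilon}\,P_E\mu_a$ are, with high probability, at mutual distance at least $d=\sqrt{(1-3\varepsilon)q_t}$.

The noise of the fold is independent of the cells, the folds and $E$. Given these, its projection is standard Gaussian in dimension at most $K$. Within the fold, a fraction $1-o_P(1)$ of each cell comes from the attached cluster. As $\mathbb P(|\mathcal N(0,1)|\le1)>1/2$, the law of large numbers shows that, with high probability, each median is within $\sqrt K$ of the corresponding $m_a$.

On these events, a sample can be misclassified only if $\|P_E\xi_i\|\ge d/2-\sqrt K$. By Gaussian concentration of the norm, this inequality has probability at most
$$\exp\left(-\tfrac12(d/2-2\sqrt K)^2\right)=\exp\left(-(1-3\varepsilon-o(1))\,q_t/8\right).$$
The number of folds is fixed and $q_t\to\infty$. Markov's inequality, applied to the number of such samples, proves Theorem 5.

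For Proposition 7, repeat the argument with the tasks of $S$ only. The other tasks add a bounded number of vectors to each space $E$, which can only increase $\|P_E\Delta_{ab}\|$. These vectors are independent of the noise of the samples of $S$ that are then projected onto $E$, so Lemma 11 and the refinement are unchanged. ∎

## Appendix C: Proof of Theorem 4

We give the estimator extra information in several stages, and then apply Fano's inequality to the labels that remain hidden.

Let $(a,b)$ attain $q=q_t$, and write $N=N_t$. Decreasing $\varepsilon$ or $\omega$ strengthens the claim. We may thus assume $\omega\le\log\log N$ and $\limsup(1+\varepsilon)q/(8\log N)<1$. Put
$$m=\left\lfloor\frac{Ne^{-\omega/2}}{1+q}\right\rfloor,\qquad\text{so that }m(1+q)=o(N).$$
Choose $m$ samples at random from each of $a$ and $b$. Reveal their union $\mathcal I$ and all labels outside $\mathcal I$. From now on, $\mu_c$ denotes the rotated centers and $\Delta=\mu_a-\mu_b$. Passing to subsequences, we treat the cases $p>N$ and $p\le N$ separately, starting with $p>N$.

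### A. Revealing the projected centers

Let $n'_c=(1-o(1))n_c$ be the size of cluster $c$ outside $\mathcal I$. The samples outside $\mathcal I$ are equivalent to their normalized sums
$$w_c=\sqrt{n'_c}\,\mu_c+g_c,\qquad g_c\sim\mathcal N(0,I_p)\text{ independent},$$
together with residuals that are independent of everything else. Let $P$ project onto the span of the $w_c$, and put $P^\perp=I-P$. Reveal all $P\mu_c$. By Lemmas 8 and 9, applied conditionally on the rotation,
$$d^2:=\|P\Delta\|^2\le(1+o_P(1))\,q+o_P(1).\tag{9}$$

Let $u=P^\perp\mu_a$ and $v=P^\perp\mu_b$. Their Gram matrix is determined by what has been revealed. The posterior law of the centers given the $w_c$ is invariant under all orthogonal maps fixing the $w_c$, and these maps also fix the $P\mu_c$. Hence $(u,v)$ is conditionally uniform among the couples of vectors in the range of $P^\perp$ with this Gram matrix.

Since $P^\perp w_a=0$, we have $u=-P^\perp g_a/\sqrt{n'_a}$, and so
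$$\langle u,u-v\rangle=\langle u,\Delta\rangle=\frac{\langle g_a,P\Delta\rangle-\langle g_a,\Delta\rangle}{\sqrt{n'_a}}=O_P\left(\frac{\sqrt p\,d+\|\Delta\|}{\sqrt N}\right).$$
The same bound holds for $\langle v,u-v\rangle$. With (5) and (9), we obtain
$$\Lambda:=\langle u,u-v\rangle^2+\langle v,u-v\rangle^2=O_P\left(\frac{p(1+q)}N\right).\tag{10}$$

### B. Erased samples

For $i\in\mathcal I$, the two possible laws of $Px_i$ have total variation distance $1-\eta$, where $\eta=2\,\mathbb P(\mathcal N(0,1)>d/2)$. We may therefore generate $Px_i$ as follows. With probability $\eta$, independently of its label, it is drawn from a law common to $a$ and $b$, and we call the sample *erased*. Otherwise it is drawn from a law depending on its label.

By (9) and the Gaussian tail bound, with high probability
$$m\eta\ge8N\exp\left(-(1+\varepsilon)q/8-\omega\right),\tag{11}$$
and the right side tends to infinity. Let $k$ be the smaller of the numbers of erased samples in $a$ and in $b$. By Chebyshev's inequality, $k\ge m\eta/2$ with high probability.

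Match $k$ erased samples of $a$ with $k$ erased samples of $b$, uniformly at random. Reveal the erasures, the unordered matched couples, all $Px_i$, and all labels outside the couples. Swapping the two labels of a couple does not change the likelihood of what is revealed. The orientations of the couples thus form a uniform vector $\sigma\in\{0,1\}^k$, independent of $(u,v)$. The only remaining information about $\sigma$ is in $Y=(P^\perp x_i)_{i\in\mathcal I}$.

### C. The remaining data carry little information

Diagonalizing the Gram matrix, we can represent
$$u=u_1e_1+u_2e_2,\qquad v=v_1e_1+v_2e_2.$$
Here $(u_1,v_1)$ and $(u_2,v_2)$ are known orthogonal vectors of $\mathbb R^2$, and $(e_1,e_2)$ is a uniform orthonormal couple in the range of $P^\perp$. Applying the Gram matrix to $(1,-1)$ shows that
$$\Lambda=\sum_{j=1}^2(u_j^2+v_j^2)(u_j-v_j)^2.$$

We generate $(e_1,e_2)$ in two stages. First draw a uniform orthonormal basis of the range of $P^\perp$, and reveal it. In this basis, fix two disjoint blocks of $p_1=\lfloor(p-K)/2\rfloor$ coordinates. Then give $e_j$ independent uniform entries $\pm p_1^{-1/2}$ on block $j$, and zeros elsewhere. The resulting couple is uniform, as required.

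Given $\sigma$, the rows of $Y$ in this basis are independent. Rows outside the blocks are pure noise. A row of block $j$ has law
$$\mathcal S(h)=\tfrac12\mathcal N(h,I)+\tfrac12\mathcal N(-h,I),$$
where $h_i$ equals $u_j/\sqrt{p_1}$ or $v_j/\sqrt{p_1}$ according to the label of $i\in\mathcal I$.

We claim that, whenever $\|h\|=\|h'\|$,
$$\mathrm{KL}(\mathcal S(h)\,\|\,\mathcal S(h'))\le\tfrac12\|h\|^2\|h-h'\|^2.\tag{12}$$
Indeed, $\mathcal S(h)$ has density $e^{-\|h\|^2/2}\cosh\langle h,\cdot\rangle$ with respect to $\mathcal N(0,I)$. The divergence therefore equals $\psi(\|h\|^2)-\psi(\langle h,h'\rangle)$, where $\psi(x)=\mathbb E\log\cosh(x+\|h\|Z)$ and $Z\sim\mathcal N(0,1)$. Since $\psi'(0)=0$ and $0\le\psi''\le1$, we have $|\psi'|\le\|h\|^2$ between these two points. Their distance is $\|h-h'\|^2/2$, which proves (12).

For any two values of $\sigma$, a row of block $j$ has
$$\|h\|^2=\|h'\|^2=\frac{m(u_j^2+v_j^2)}{p_1},\qquad\|h-h'\|^2\le\frac{2k(u_j-v_j)^2}{p_1}.$$
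Mutual information is at most the largest pairwise divergence. Summing (12) over the rows and using (10), the mutual information given the revealed values satisfies
$$I(\sigma;Y)\le\frac{km\Lambda}{p_1}=k\,O_P\left(\frac{m(1+q)}N\right)=o_P(k).\tag{13}$$

When $p\le N$, we instead reveal the centers and take $P=I$. Then $d^2\le q+2/\beta$ by (5), so (11) and the construction of $\sigma$ remain valid. Now $Y=0$, and (13) is trivial.

### D. Conclusion

Each bijection $\pi$ in Definition 3 turns $\hat z$ into a guess of $\sigma$: in each couple, guess that the first sample $i$ belongs to $a$ if and only if $\pi(\hat z_i)=a$. Every wrong guess implies a misclassified sample.

Thus, if $N\ell_t<k/4$, then $\sigma$ is within Hamming distance $k/4$ of one of at most $K!$ guesses. By Hoeffding's inequality, these balls contain a fraction at most $K!\,e^{-k/8}$ of $\{0,1\}^k$. Fano's inequality for lists bounds the conditional probability of this event by
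$$\frac{I(\sigma;Y)+\log2}{k/8-\log K!}=o_P(1).$$
Hence $\ell_t\ge k/(4N)\ge m\eta/(8N)$ with high probability, and (11) concludes. ∎

## Appendix D: Proof of Corollary 6

If $\min_sq_s\to\infty$, then (C) holds for every target, and Theorem 5 gives consistency. If moreover $\liminf q_t/(8\log N_t)>1$, a small enough $\varepsilon$ gives $\ell_t<1/N_t$, that is, $\ell_t=0$. These guarantees are uniform because Theorem 5 holds along every sequence of problems, and the $q_s$ are invariant under rotations and permutations.

Conversely, suppose that clustering is uniformly consistent while some $q_t$ is bounded along a subsequence. There is then a sequence $\delta\to0$ such that $\mathbb P(\ell_t\ge\delta)\to0$ uniformly. This contradicts Theorem 4 with $\omega=\log(1/\delta)-(1+\varepsilon)q_t/8$. Finally, if $\limsup q_t/(8\log N_t)<1$, Theorem 4 gives $\ell_t>0$ with high probability. ∎

## References

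[1] Y. Lu and H. H. Zhou, "Statistical and computational guarantees of Lloyd's algorithm and its variants," arXiv:1612.02099, 2016.

[2] M. Löffler, A. Y. Zhang, and H. H. Zhou, "Optimality of spectral clustering in the Gaussian mixture model," *Ann. Statist.*, 2021.

[3] C. Giraud and N. Verzelen, "Partial recovery bounds for clustering with the relaxed K-means," *Math. Stat. Learn.*, 2019.

[4] M. Ndaoud, "Sharp optimal recovery in the two component Gaussian mixture model," *Ann. Statist.*, 2022.

[5] X. Chen and Y. Yang, "Cutoff for exact recovery of Gaussian mixture models," *IEEE Trans. Inf. Theory*, 2021.

[6] Y. Tian, H. Weng, L. Xia, and Y. Feng, "Robust unsupervised multi-task and transfer learning on Gaussian mixture models," arXiv:2209.15224.

[7] A. Chakraborty and S. Nandy, "Transfer learning in high-dimensional clustering: Minimax thresholds and applications in single-cell data," arXiv:2607.25031, 2026.

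[8] M.-T. Nguyen and R. Couillet, "Asymptotic Bayes risk of semi-supervised multitask learning on Gaussian mixture," *AISTATS*, 2023.

[9] M. Tiomoko, R. Couillet, and H. Tiomoko, "Large dimensional analysis and improvement of multi task learning," arXiv:2009.01591, 2020.

[10] M. Tiomoko, R. Couillet, and F. Pascal, "PCA-based multi-task learning: A random matrix approach," *ICML*, 2023.

[11] V. Léger and R. Couillet, "A large dimensional analysis of multi-task semi-supervised learning," arXiv:2402.13646, 2024.

[12] S. Vempala and G. Wang, "A spectral algorithm for learning mixture models," *J. Comput. Syst. Sci.*, 2004.

[13] E. Abbe and C. Sandon, "Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery," *FOCS*, 2015.

[14] M. Brennan, G. Bresler, and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," *COLT*, 2018.

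[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[16] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
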